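\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newenvironment{proof}{{\noindent \em Proof.}}{\hfill $\fbox{}$ \vspace*{5mm}}
\numberwithin{equation}{section}

\newcommand{\be}{{\bf e}}
\newcommand{\bd}{{\bf d}}
\newcommand{\bff}{{\bf f}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bo}{{\bf o}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ca}{{\cal A}}
\newcommand{\cc}{{\cal C}}
\newcommand{\cg}{{\cal G}}
\newcommand{\ci}{{\cal I}}
\newcommand{\cs}{{\cal S}}
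\newcommand{\R}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oW}{\overline{W}}
\newcommand{\oH}{\overline{H}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\cum}{{\rm cum}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\BE}{\begin{equation}}
\newcommand{\EE}{\end{equation}}

\begin{document}

\title{\bf The Computational Threshold of Sparse Stochastic Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse stochastic matrix factorization is hard in the worst case, but it often succeeds on synthetic data. We study an exact product $V=WH$ of a random $m$-by-$r$ stochastic matrix and a random $r$-by-$n$ stochastic matrix, with about $s_1$ and $s_2$ nonzero entries per column. The factors are determined by $V$ once $m,n\ge 4r$, and we ask at which sparsity levels they can be computed. Up to logarithmic factors, the critical levels are $s_1=m^2/r^{3/2}$ and $s_2=n/\sqrt r$. If either level is below its critical value, we recover both factors exactly in polynomial time, with no anchor words, starting point or knowledge of the levels. If both levels exceed their critical values by a factor $\Delta$, we prove that no polynomial of degree $c\Delta^{1/72}$ in the unnormalized data is correlated with even one component. The lower bound needs no noise. In particular, it shows that factorization with $m$, $n$ proportional to $r$ and constant density is identifiable but hard for low-degree polynomials.
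\end{abstract}

\vspace{3mm}
{\bf Keywords.} Stochastic matrix factorization, sparsity level, exact recovery, dictionary learning, low-degree polynomials

\vspace{3mm}
{\bf AMS subject classifications.} 15A23, 60B20, 68Q17, 90C26

\section{Introduction}\label{sec1}
A matrix is stochastic if it is nonnegative and each of its columns sums to one. Sparse stochastic matrix factorization (SSMF) writes a stochastic matrix $V\in\R^{m\times n}$ as a product of stochastic matrices $W\in\R^{m\times r}$ and $H\in\R^{r\times n}$ with sparse columns. In topic modeling, a topic then uses about $s_1$ words and a document uses about $s_2$ topics.

In \cite{XBC}, Xiao, Bai and Ching proposed a column-wise update algorithm for the SSMF and proved that it converges to a critical point. Their experiments suggest much more. For products of random factors with $(m,r,n)=(400,100,200)$ and $20\%$ to $40\%$ nonzero entries, the algorithm reached a relative error below $1\%$ from more than half of the random starting points. They closed by asking when the factors are unique and how the sparsity levels should be chosen. The experiments raise a third question, which connects these two: {\em at which sparsity levels can the factors be found efficiently when the rank is large?}

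In this paper, we answer this question for the counterpart of those test problems with independent entries. Let $\cs(\theta)$ be the law of a variable that is zero with probability $1-\theta$ and is uniform on $[0,1]$ otherwise. Let $\oW\in\R^{m\times r}$ and $\oH\in\R^{r\times n}$ have independent entries with laws $\cs(\theta_1)$ and $\cs(\theta_2)$, respectively. We set
\BE\label{model}
M=\oW\,\oH,\qquad V=MD_2^{-1}=WH,\qquad W=\oW D_1^{-1},\qquad H=D_1\oH D_2^{-1},
\EE
where the diagonal matrices $D_1$ and $D_2$ hold the column sums of $\oW$ and $M$. The matrices $V$, $W$ and $H$ are stochastic, and the mean sparsity levels are $s_1=\theta_1m$ and $s_2=\theta_2r$. We always assume that
\BE\label{range}
4r\le m,n\le r^{10},\qquad r^{-1/2}\le\theta_1,\theta_2\le 1/2 .
\EE
In this range, with high probability, $D_1$ and $D_2$ are invertible and no word or document belongs to a single topic. The answer is governed by
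\BE\label{eta}
\eta:=\max\Big\{\frac{m}{\theta_1r^{3/2}},\ \frac{n}{\theta_2r^{3/2}}\Big\}
=\max\Big\{\frac{m^2}{s_1r^{3/2}},\ \frac{n}{s_2\sqrt r}\Big\}.
\EE
\begin{itemize}
\item For every value of $\eta$, the pair $(W,H)$ is the unique sparsest stochastic factorization of $V$, up to permutation (Proposition \ref{pro:unique}).
\item If $\eta\ge(\log r)^{C_0}$, then a polynomial-time algorithm recovers $(W,H)$ exactly from $V$ (Theorem \ref{thm:upper}).
\item If $\eta$ is small, then no polynomial of degree $c\eta^{-1/72}$ in the entries of $M$ is correlated with even one component (Theorems \ref{thm:lower} and \ref{thm:vector}). Since $V$ is computed from $M$, supplying $M$ only makes the problem easier.
\end{itemize}
Thus, when $m$ and $n$ are proportional to $r$, the critical sparsity level is about $\sqrt r$. At constant density, the critical size is $\max\{m,n\}\approx r^{3/2}$. Low-degree polynomials are a standard proxy for efficient algorithms in random problems \cite{SW22,W23}. Our lower bound is unconditional for this class, but it is not a lower bound for all polynomial-time algorithms.

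Nonnegative matrix factorization is NP-hard \cite{V09}, and its least squares version is already so at rank two \cite{V26}. It is tractable with anchor words \cite{AG12}, and alternating updates recover the factors from a good starting point \cite{LL16}. For uniqueness conditions, one may consult \cite{CG19,HS14,KK21}. In \cite{SWW12}, Spielman et al. recovered a square dictionary from random codes with $O(\sqrt r)$ nonzero entries, and $O(r\log r)$ columns suffice for this \cite{A16,BN16}. Denser codes were treated in \cite{MSS16,SS17,SQW17,ZY20}, and third moments were used for topic models in \cite{AG14}. To our knowledge, the existing polynomial-time guarantees at constant density use at least about $r^2$ columns.

The closest lower bounds concern one sparse vector in a Gaussian subspace \cite{MW25}, one non-Gaussian direction in Gaussian data \cite{DH24}, and independent component analysis over a class of source distributions \cite{AY25}. They proceed by comparison with Gaussian data. They do not apply to \eqref{model}, in which all $r$ components of both factors are sparse and there is no noise. The hardness of factorization at rank proportional to the dimensions has been suggested in statistical physics \cite{BC25,CM23}, and low-degree estimators for the related denoising problem were studied in \cite{S24}. We know of no earlier proof of a low-degree lower bound for recovering the factors in this regime.

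The main idea of our lower bound is that the ambiguity $\oW\,\oH=(\oW Q^T)(Q\oH)$ can take the place of noise. It yields an exact integration by parts formula for polynomials in $M$, whose coefficients are cumulants of a random rotation $Q$. This is modeled on the cumulant bound of Schramm and Wein \cite{SW22} for additive Gaussian noise. Noiseless tensor decomposition was treated by another method in \cite{W23}, and orthogonally invariant distributions were studied in \cite{KMW24}. Here the estimator is invariant while the distribution is not.

We use the following notation. Let $[n]=\{1,\ldots,n\}$, let $\be_a$ be the $a$-th coordinate vector, and let $\one$ be the vector of ones. The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor, and $\|\cdot\|_0$ counts nonzero entries. We write $A^+$ for the pseudoinverse and $J_k=\sum_{a=1}^r\be_a^{\otimes k}$ for the diagonal tensor of order $k$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. An event holds {\em with high probability} if its probability tends to one as $r\to\infty$, uniformly over \eqref{range}.

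Section \ref{sec2} proves uniqueness and states the algorithm, which is analyzed in Section \ref{sec3}. Section \ref{sec4} proves the lower bound and is independent of Section \ref{sec3}. Section \ref{sec5} contains some concluding remarks.

\section{A moment-based recovery algorithm}\label{sec2}
In this section, we reduce the SSMF to finding the sparsest vectors in a subspace, and we give an algorithm for finding them.

\subsection{Preliminaries}
A variable $h$ with law $\cs(\theta)$, $\theta\le1/2$, has mean $\mu=\theta/2$ and variance $\sigma^2=\theta/3-\theta^2/4$. Put $b=1/\sigma$ and $x=(h-\mu)/\sigma$. Then
\BE\label{moments}
\E x=0,\quad \E x^2=1,\quad |x|\le b,\quad \frac3\theta\le b^2\le\frac5\theta,\quad
\kappa:=\E x^3=\frac{\theta(1-\theta)^2b^3}{4}\in[cb,Cb].
\EE
We write $Y\prec\beta$ if $|Y|\le\beta(\log r)^C$ outside an event whose probability decays faster than every power of $r$. Such bounds survive union bounds over polynomially many events. By Markov's inequality, they also survive conditioning, outside an event of the same kind. If $\bx\in\R^r$ has independent entries distributed as $x$ and $\theta\ge r^{-1/2}$, then Bernstein's inequality gives, for every fixed $\bw$,
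\BE\label{bern}
|\langle\bw,\bx\rangle|\prec\|\bw\|+b\|\bw\|_\infty,\qquad\|\bx\|\prec\sqrt r .
\EE
We also recall two matrix inequalities from \cite[Chapters 4 and 6]{T15}.

\begin{lemma}\label{lem:tropp}
{\rm (i)} Let $Y_1,\ldots,Y_N$ be independent copies of a random matrix $Y$ with at most $r^2$ rows and columns. If $\|Y\|\le R$ and $\|\E YY^T\|,\|\E Y^TY\|\le v$, then $\|N^{-1}\sum_tY_t-\E Y\|\prec\sqrt{v/N}+R/N$.

{\rm (ii)} If $Z\in\R^{r\times r}$ has centered, jointly Gaussian entries, $\E ZZ^T\preceq I$ and $\E Z^TZ\preceq I$, then $\E\|Z\|\le\sqrt{2\log(2r)}$.
\end{lemma}

\subsection{Reformulation}
The following statement is the analogue for \eqref{model} of the uniqueness theorem in \cite{SWW12}.

\begin{proposition}\label{pro:unique}
With high probability, no row of $\oH$ is zero, and every $\bw\in\R^r$ with $\|\bw\|_0\ge2$ satisfies $\|\bw^T\oH\|_0>\max_a\|\oH(a,:)\|_0$. The same holds for $\oW^T$. Consequently, $V$ has rank $r$, and $(W,H)$ is, up to permutation, the only stochastic factorization of $V$ with inner dimension $r$ that minimizes $\|W\|_0+\|H\|_0$.
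\end{proposition}

\begin{proof}
Write $\theta=\theta_2$. For $\ca\subset[r]$, let $n(\ca)$ be the number of columns of $\oH$ whose support meets $\ca$. Let $\bw$ have support $\ca$ of size $j$, and scale one of its entries to $1$. Suppose that $q$ of these $n(\ca)$ columns are orthogonal to $\bw$. In each of the $q$ columns, one nonzero entry is a rational function of $\bw$ and the other entries of that column. Almost surely, the nonzero entries of $\oH$ are algebraically independent over the rationals. Comparing transcendence degrees gives $q\le j-1$. Hence $\|\bw^T\oH\|_0>n(\ca)-j$.

Let $j_0=\lceil2/\theta\rceil$. For $j\le j_0$, the variable $n(\ca)$ is binomial with success probability $p_j=1-(1-\theta)^j\ge j\theta/3$. It lies within $1\%$ of $np_j$ except with probability $2e^{-cn\theta j}$. Since $n\theta\ge\sqrt r$, this holds for all such sets with high probability. Every row then has between $0.99n\theta$ and $1.01n\theta$ nonzero entries. For $2\le j\le j_0$ and large $r$, we have $n(\ca)-j\ge0.98np_j\ge1.47n\theta$. For $j>j_0$, monotonicity gives $n(\ca)-j\ge0.85n-r\ge0.6n$. Both bounds exceed $1.01n\theta$. The argument for $\oW^T$ is identical.

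It follows that both factors have rank $r$. In any factorization of $V$ with inner dimension $r$, the rows of the right factor form a basis of the row space of $H$, and the columns of the left factor form a basis of the range of $W$. The sparsest bases are unique up to order and scaling, and the column sums fix the scaling.
\end{proof}

It therefore suffices to find the $r$ sparsest vectors in the row space or in the range of $V$. Algorithm \ref{alg1} is applied once to the columns of $V$ and once to its rows. If both runs return an exact factorization, we keep the sparser one.

\begin{algorithm}[ht]
\caption{Exact recovery for the SSMF}\label{alg1}
\begin{description}
\item[Step 0.] Let $\bv_1,\ldots,\bv_N\in\R^r$ be the columns (or the rows) of $V$, written in a basis of their span. Fix disjoint sets $\ci_1,\ci_2,\ci_3\subset[N]$ of size $N_0=\lfloor N/3\rfloor$.
\item[Step 1.] Compute $\bar\bv=N_0^{-1}\sum_{t\in\ci_1}\bv_t$ and $\Sigma=N_0^{-1}\sum_{t\in\ci_1}(\bv_t-\bar\bv)(\bv_t-\bar\bv)^T$. Set $\by_t=(\Sigma^+)^{1/2}(\bv_t-\bar\bv)$.
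\item[Step 2.] Form the symmetric matrix of order $r^2$
\[
S=\frac1{N_0^2}\sum_{t\in\ci_2}\sum_{t'\in\ci_3}\langle\by_t,\by_{t'}\rangle\,(\by_t\by_t^T)\otimes(\by_{t'}\by_{t'}^T).
\]
\item[Step 3.] Apply the procedure of Lemma \ref{lem:round} to $S/\|S\|$ to obtain unit vectors $\bu_1,\ldots,\bu_r$.
\item[Step 4.] For each of the $2r$ vectors $\bq=\pm\Sigma^{1/2}\bu_a$, solve
\BE\label{lp}
\max_{\bff\in\R^r}\ \langle\bff,\bq\rangle\quad\mbox{s.t.}\quad\langle\bff,\bar\bv\rangle=1,\quad\langle\bff,\bv_t\rangle\ge0\ \ (t\in[N]),
\EE
and record the vector $(\langle\bff,\bv_t\rangle)_{t\in[N]}$ if a maximizer exists.
\item[Step 5.] Take the $r$ sparsest distinct recorded vectors as the rows of the right factor (or the columns of the left factor). Solve a linear system for the other factor, and rescale so that both are stochastic.
\end{description}
\end{algorithm}

We add two comments on Algorithm \ref{alg1}.
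\begin{itemize}
\item The sparsity levels are not part of the input. By polynomial time we mean polynomially many arithmetic operations, Gaussian samples, singular value decompositions, and linear and semidefinite programs of polynomial size. A run is abandoned if one of its steps fails.
\item The matrix $S$ is a two-sample form of the matrix used for tensor principal component analysis by Hopkins et al. \cite{HSS15}. Step 3 adapts the rounding method of Ma et al. \cite{MSS16}; see also \cite{SS17}. Linear programs were used to obtain exact solutions in \cite{SWW12,SQW17}.
\end{itemize}

\section{Recovery analysis}\label{sec3}
In this section, we first show that $S$ is close to a multiple of a projector that encodes the components. We then extract the components and show that Step 4 makes them exact.

We treat the two runs together. In the {\em column case}, $(N,\theta)=(n,\theta_2)$ and $\bh_t$ is the $t$-th column of $\oH$. In the {\em row case}, $(N,\theta)=(m,\theta_1)$ and $\bh_t$ is the $t$-th column of $\oW^T$. Let $\bx_t=(\bh_t-\mu\one)/\sigma$. We assume that $N\ge L\theta r^{3/2}$ with $L=(\log r)^{C_0}$. The exponents hidden in $\prec$ will not depend on $C_0$, and we choose $C_0\ge2$ so large that every quantity shown to be $\prec L^{-1/2}$ tends to zero. With $\eps:=br^{-1/4}L^{-1/2}$, we have
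\BE\label{eps}
\sqrt{r/N_0}=O(\eps),\qquad b^2=O(\sqrt r),\qquad\eps=O(L^{-1/2}),\qquad\eps^2\sqrt r=b^2/L.
\EE

\subsection{Estimate of the matrix $S$}
In both cases, $\bv_t=\rho_tA\bh_t$ with an invertible matrix $A$ and scalars $\rho_t>0$. In the row case, $\rho_t=1$, and we put $P=P_0=I$. In the column case, we condition on $\oW$. With high probability, the entries of $\bd=\oW^T\one$ are within a factor $2$ of each other. We put
\[
\rho_t=\frac{\mu\,\bd^T\one}{\bd^T\bh_t},\qquad P=I-\frac{\one\bd^T}{\bd^T\one},\qquad P_0=I-\frac{\one\one^T}{r}.
\]
In both cases, $\ker P=\ker P_0$, $\|P\|\le3$, and
\BE\label{affine}
\rho_t\bh_t=\mu\one+\sigma P(\rho_t\bx_t).
\EE
By \eqref{bern}, $|\rho_t-1|\le\delta:=(\log r)^Cb/\sqrt r$ outside an event of superpolynomially small probability. We redefine $\rho_t=1$ on that event, which with high probability changes no sample. For large $r$, we have $r^{-1/2}\le\delta\le\eps$. Define
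\[
\bar\bx=\frac1{N_0}\sum_{t\in\ci_1}\rho_t\bx_t,\qquad\bz_t=\rho_t\bx_t-\bar\bx,\qquad B=\sigma(\Sigma^+)^{1/2}AP,\qquad\Gamma=B^TB.
\]
Then $\by_t=B\bz_t$ by \eqref{affine}.

\begin{lemma}\label{lem:conc}
Let $\bz\in\R^r$ be random with $\|\E\bz\bz^T\|=O(1)$ and $\|\bz\|\prec\sqrt r$. Let $\Phi(\bz)$ be a symmetric matrix of order at most $r$ with $\|\Phi(\bz)\|\prec\beta$, where $\beta\ge1$. Suppose that $\|\bz\|$ and $\|\Phi(\bz)\|$ never exceed $r^C$. Then the average of $N_0$ independent copies of $Y=\bz\bz^T\otimes\Phi(\bz)$ differs from $\E Y$ by $\prec\eps\beta$ in norm.
\end{lemma}

\begin{proof}
Replace $Y$ by zero when one of the two $\prec$ bounds fails. This changes $\E Y$ by less than any power of $1/r$. Up to logarithmic factors, we now have $\|Y\|\le r\beta$ and $Y^2\preceq r\beta^2\,\bz\bz^T\otimes I$. The claim follows from Lemma \ref{lem:tropp}(i) and \eqref{eps}.
\end{proof}

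\begin{lemma}\label{lem:white}
We have $\|\bar\bx\|\prec\eps$, and $\|B-OP_0\|\prec\eps$ for some orthogonal matrix $O=[\bo_1,\ldots,\bo_r]$. Moreover, $\Gamma$ is determined by $P$ and $\{\bz_t\}_{t\in\ci_1}$.
\end{lemma}

\begin{proof}
Since $|\rho-1|\le\delta$ and $\E\bx\bx^T=I$, we have $\|\E\rho\bx\|\le\delta$ and $\|\E\rho^2\bx\bx^T-I\|\le3\delta$. Lemma \ref{lem:tropp}(i) gives $\|\bar\bx\|\prec\eps$. Lemma \ref{lem:conc} with $\Phi=1$ then shows that $G:=N_0^{-1}\sum_{t\in\ci_1}\bz_t\bz_t^T$ satisfies $\|G-I\|\prec\eps$.

Since $\Sigma=\sigma^2APGP^TA^T$, the matrix $BGB^T$ is an orthogonal projector and $\ker B=\ker P_0$. Hence the nonzero singular values of $B$ differ from $1$ by $\prec\eps$, and the polar decomposition supplies $O$. Finally, $G^{1/2}\Gamma G^{1/2}$ is the orthogonal projector with kernel $G^{-1/2}\ker P$, which does not involve $A$.
\end{proof}

\begin{lemma}\label{lem:S}
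Let $\Pi_O=\sum_{a=1}^r(\bo_a\otimes\bo_a)(\bo_a\otimes\bo_a)^T$. Then $\|\kappa^{-2}S-\Pi_O\|\prec L^{-1/2}$.
\end{lemma}

\begin{proof}
We condition on the samples in $\ci_1$. Then $\bar\bx$ and $\Gamma$ are fixed, $\|\Gamma\|=O(1)$, and the other $\bz_t$ are independent copies of $\bz=\rho\bx-\bar\bx$.

For a tensor $T$ of order three, let $T_a=T(a,:,:)$ and $T(\bw)=\sum_aw_aT_a$. Let $\|T\|_{(j)}$ be the spectral norm of its $r\times r^2$ unfolding along mode $j$. Define $T\diamond T'=\sum_{a,a'}\Gamma_{aa'}T_a\otimes T'_{a'}$. This is the product of the block row $[T_a\otimes I]$, the matrix $\Gamma\otimes I$, and the block column $[I\otimes T'_{a'}]$. This factorization and its analogue for the transpose give
\BE\label{diamond}
\|T\diamond T'\|\le\|\Gamma\|\min\big\{\|T\|_{(2)}\|T'\|_{(3)},\ \|T\|_{(3)}\|T'\|_{(2)}\big\}.
\EE
From now on, $T=\E\bz^{\otimes3}$ and $T^{(i)}=N_0^{-1}\sum_{t\in\ci_i}\bz_t^{\otimes3}$, so that
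\BE\label{Sform}
S=(B\otimes B)\,(T^{(2)}\diamond T^{(3)})\,(B\otimes B)^T.
\EE

First, we estimate $T\diamond T$. For a vector $\bp$, let $I\odot\bp$ be the sum of the three placements of $I\otimes\bp$ in the three modes. Put
\[
E_0=\E\big[(\rho^3-1)(\bx^{\otimes3}-I\odot\bx)\big].
\]
For $\|\bu\|=\|Z\|_F=1$, we have
\[
\langle E_0,\bu\otimes Z\rangle=\E\Big[(\rho^3-1)\big(\langle\bu,\bx\rangle(\bx^TZ\bx-\tr Z)-\bu^T(Z+Z^T)\bx\big)\Big]=O(\delta b),
\]
because the variance of $\bx^TZ\bx$ is at most $b^2+2$. Thus every unfolding of the symmetric tensor $E_0$ has norm $O(\delta b)$. Note that $\E\bx^{\otimes3}=\kappa J_3$ and $\|\E(\rho^3-1)\bx\|=O(\delta)$. Expanding $(\rho\bx-\bar\bx)^{\otimes3}$ therefore gives
\BE\label{split}
T=\kappa J_3+E_0+E_1+\cdots+E_{10}.
\EE
Here each $E_i$ with $i\ge1$ is, up to the order of the modes, of the form $Y\otimes\bp$ with a matrix $\|Y\|=O(1)$ and a vector $\|\bp\|\prec\eps$. Its two unfoldings along the modes of $Y$ have norm $\prec\eps$, and the third has norm $\prec\eps\sqrt r$. In particular, $\|T\|_{(j)}\prec b+\eps\sqrt r$. At least one of the modes $2$ and $3$ belongs to $Y$. Hence \eqref{diamond}, \eqref{eps} and $\delta\sqrt r\prec b$ yield
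\BE\label{pop}
\|T\diamond T-\kappa^2J_3\diamond J_3\|\prec(\delta b+\eps)(b+\eps\sqrt r)\prec b^2L^{-1/2}.
\EE

Next, we bound the sampling error. Let $\bz$ and $\bz'$ be fresh independent copies. By \eqref{bern},
\[
\|\Gamma\bz\|\prec\sqrt r,\qquad\|\Gamma\bz\|_\infty\prec b,\qquad|\langle\Gamma\bz,\bz'\rangle|\prec\sqrt r+b^2=O(\sqrt r).
\]
From \eqref{split} we obtain $\|T(\Gamma\bz)\|\prec b^2+\delta b\sqrt r+\eps\sqrt r\prec\beta$, where $\beta:=b^2+\eps\sqrt r$. Given $\bz$, Lemma \ref{lem:conc} with the scalar function $\Phi(\bz')=\langle\Gamma\bz,\bz'\rangle$ gives $\|(T^{(3)}-T)(\Gamma\bz)\|\prec\eps\sqrt r$. So $\|T^{(3)}(\Gamma\bz)\|\prec\beta$ as well. Now condition on the samples in $\ci_3$ and observe that
\[
(T^{(2)}-T)\diamond T^{(3)}=\frac1{N_0}\sum_{t\in\ci_2}\bz_t\bz_t^T\otimes T^{(3)}(\Gamma\bz_t)-\E_\bz\big[\bz\bz^T\otimes T^{(3)}(\Gamma\bz)\big].
\]
By Lemma \ref{lem:conc}, this matrix has norm $\prec\eps\beta$. The same bound holds for $T\diamond(T^{(3)}-T)$, after the two Kronecker factors are exchanged. Since $\eps\beta=O(b^2L^{-1/2})$, we conclude from \eqref{pop} and \eqref{moments} that
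\[
\|\kappa^{-2}T^{(2)}\diamond T^{(3)}-J_3\diamond J_3\|\prec L^{-1/2}.
\]

Finally, $J_3\diamond J_3$ is diagonal with entries $\Gamma_{aa'}$, so $\|J_3\diamond J_3-\Pi_I\|\prec\eps$ by Lemma \ref{lem:white}. Every diagonal matrix $Z$ satisfies $\|P_0ZP_0-Z\|_F\le2\|Z\|_F/\sqrt r$. Hence $\|(B\otimes B-O\otimes O)\Pi_I\|\prec\eps$, and the claim follows from \eqref{Sform}.
\end{proof}

\subsection{Exact recovery by Algorithm \ref{alg1}}
We identify $\R^r\otimes\R^r$ with $\R^{r\times r}$, so that a matrix of order $r^2$ acts on $r\times r$ matrices.

\begin{lemma}\label{lem:round}
There are a constant $\epsilon_*>0$ and a randomized polynomial-time procedure with the following property. Given a symmetric $\widehat S$ with $\|\widehat S-\Pi_O\|\le\epsilon\le\epsilon_*$ for some orthogonal $O$, it returns with high probability unit vectors that satisfy $\|\bu_a-\bo_a\|\le C\epsilon$ for all $a\in[r]$, up to order and signs.
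\end{lemma}

\begin{proof}
We carry out the analysis in the basis $\bo_a=\be_a$. Call a unit vector $\bu$ {\em accepted} if $\langle\bu\bu^T,\widehat S(\bu\bu^T)\rangle\ge0.8$. In that case $\sum_au_a^4\ge3/4$, so $u_a^2\ge3/4$ for some $a$. The matrix $\widehat S(\bu\bu^T)$ is within $\epsilon$ of $\diag(u_1^2,\ldots,u_r^2)$, whose two largest entries differ by at least $1/2$. Its leading left singular vector, which we call the {\em refinement} of $\bu$, is therefore within $C\epsilon$ of $\pm\be_a$. Inner products tell us whether two refinements belong to the same index.

Let $\gamma=10^{-6}$, and take $\epsilon_*\le\gamma$ with $C\epsilon_*\le\sqrt\gamma$. Suppose that refinements $\bu_a$ have been found for $a\in\ca$, and that $j\ge1$ indices remain. We look for a centered Gaussian matrix $Z$, with covariance operator $\cc$, such that
\begin{gather*}
\cc\preceq I,\qquad\E ZZ^T\preceq I,\qquad\E Z^TZ\preceq I,\qquad\E\|Z\|_F^2\le j,\\
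\E\langle Z,\widehat S(Z)\rangle\ge(1-\gamma)j,\qquad\E Z^T\bu_a\bu_a^TZ\preceq\gamma\,\E Z^TZ\quad(a\in\ca).
\end{gather*}
This is a semidefinite program in $\cc\succeq0$. It is feasible, as is shown by $Z=\sum_{a\notin\ca}g_a\be_a\be_a^T$ with independent standard Gaussian $g_a$.

Every solution satisfies $\sum_a\E Z_{aa}^2\ge(1-2\gamma)j$. For $a\in\ca$, we have $|Z_{aa}|\le|\bu_a^TZ\be_a|+\sqrt\gamma\|Z\be_a\|$, and so $\E Z_{aa}^2\le4\gamma\E\|Z\be_a\|^2$. These terms sum to at most $4\gamma j$. Hence some $a\notin\ca$ has $v:=\E Z_{aa}^2\ge1-6\gamma$.

Write $Z=Z_{aa}Y+Z'$ with $Y=\cc(\be_a\be_a^T)/v$, so that $Z'$ is independent of $Z_{aa}$. We have $Y_{aa}=1$, and $\|Y\|_F^2\le1/v$ because $\cc^2\preceq\cc$. Thus $\|Y-\be_a\be_a^T\|_F^2\le7\gamma$. Lemma \ref{lem:tropp}(ii) applies to $Z'$ and gives $\|Z'\|\le R:=2\sqrt{2\log(2r)}$ with probability at least $1/2$. Independently, $Z_{aa}\ge R/\sqrt\gamma$ with probability at least $r^{-C}$. When both events occur,
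\[
\|Z/Z_{aa}-\be_a\be_a^T\|\le4\sqrt\gamma .
\]
The leading left singular vector $\bu$ of $Z$ then has $|u_a|\ge1-8\sqrt\gamma>0.99$. It is accepted, and its refinement belongs to the new index $a$. Polynomially many samples of $Z$ thus produce a new index with probability at least $1-e^{-r}$. We repeat this $r$ times.
\end{proof}

The next lemma describes the feasible set of \eqref{lp} near the desired solutions. Let $\nu^*(\bu)=\max\{\|\bu\|_\infty,\sqrt\theta\|\bu\|\}$, and let $\nu$ be the dual norm. Note that $\nu(\bw)\ge\|\bw\|$.

\begin{lemma}\label{lem:cone}
With high probability, the following holds for all $a\in[r]$ and all $\bw\in\R^r$. If $\langle\bw,\bh_t\rangle\ge0$ for all $t\in[N]$, then $\bw'=\bw-w_a\be_a$ satisfies $\one^T\bw'\ge\nu(\bw')/10$.
\end{lemma}

\begin{proof}
We first show that $\E|\langle\bw,\bh\rangle|\ge\theta\nu(\bw)/10$ for every $\bw$. Choose $\bu$ with $\nu^*(\bu)\le1$, $\langle\bu,\bw\rangle=\nu(\bw)$ and $u_iw_i\ge0$ for all $i$. Let $\bg$ be the difference of two independent copies of $\bh$. Its entries are independent and symmetric, with $|g_i|\le1$ and $\E g_i^2=2\sigma^2$. We have $(\sin s)/s\ge5/6$ for $|s|\le1$, and $\prod_{l\ne i}\E\cos(u_lg_l)\ge1-\sigma^2\|\bu\|^2\ge2/3$. Therefore
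\[
2\E|\langle\bw,\bh\rangle|\ge\E\big[\langle\bw,\bg\rangle\sin\langle\bu,\bg\rangle\big]
=\sum_iw_i\E[g_i\sin(u_ig_i)]\prod_{l\ne i}\E\cos(u_lg_l)\ge\sigma^2\nu(\bw),
\]
and $\sigma^2\ge\theta/5$ gives the claim.

Next, consider $N_1=\lceil C_1r\rceil$ independent copies of $\bh$, and put
\[
\Delta=\sup_{\nu(\bw)\le1}\Big|\frac1{N_1}\sum_t|\langle\bw,\bh_t\rangle|-\E|\langle\bw,\bh\rangle|\Big|+\nu^*\Big(\frac1{N_1}\sum_t\bh_t-\mu\one\Big).
\]
The symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT91} give $\E\Delta\le6\E\nu^*(\bp)$, where $\bp=N_1^{-1}\sum_t\pm\bh_t$ with independent uniform signs. Since $\theta N_1\ge\sqrt r$, Bernstein's inequality gives $\E\|\bp\|_\infty=o(\theta)$. Also $\sqrt\theta\,\E\|\bp\|\le\theta/\sqrt{C_1}$. For a large constant $C_1$, it follows that $\Delta\le\theta/20$ with probability at least $1/2$. On this event, every $\bw$ that has nonnegative inner products with all $N_1$ vectors satisfies
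\[
\frac{\theta}{10}\nu(\bw)\le\E|\langle\bw,\bh\rangle|\le\frac\theta2\one^T\bw+\frac\theta{20}\nu(\bw),
\]
that is, $\one^T\bw\ge\nu(\bw)/10$. The same argument applies in dimension $r-1$.

Now fix $a$ and condition on the $a$-th entries of the $\bh_t$. At least $N/3$ of them vanish, except with probability $e^{-cN}$. For these $t$, we have $\langle\bw',\bh_t\rangle\ge0$, and the other entries of $\bh_t$ keep their law. Since $N\ge r\log^2r$, these indices contain $\lceil2\log_2r\rceil$ disjoint groups of size $N_1$. All groups fail with probability at most $r^{-2}$. A union bound over $a$ completes the proof.
\end{proof}

We can now establish exact recovery.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that, if \eqref{range} holds and $\eta\ge(\log r)^{C_0}$, then with high probability Algorithm {\rm\ref{alg1}} returns the factors $(W,H)$ in \eqref{model}, up to a permutation of the $r$ components, in polynomial time.
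\end{theorem}

\begin{proof}
One of the two runs satisfies $N\ge L\theta r^{3/2}$, and we consider that run. By Lemmas \ref{lem:white}--\ref{lem:round}, for each $a$ one of the vectors $\bu$ among $\pm\bu_1,\ldots,\pm\bu_r$ satisfies $\|\bu-B\be_a\|=o(1)$. All estimates are uniform in $a$. The matrices $B$ and $\Sigma$ have the same range, and $\Sigma^{1/2}B=\sigma AP$. Hence
\[
\bq=\Sigma^{1/2}\bu=\sigma A\bp,\qquad\bp:=PB^+\bu,\qquad\|\bp-\be_a\|=o(1),
\]
where we used $PB^+B=P$ and $\|P\be_a-\be_a\|\le2/\sqrt r$.

Also $\bar\bv=A\bar\bh$ with $\bar\bh=N_0^{-1}\sum_{t\in\ci_1}\rho_t\bh_t=\mu\one+\sigma P\bar\bx$. Bernstein's inequality and $|\rho_t-1|\le\delta$ show that all entries of $\bar\bh$ are $\mu(1+o(1))$. Moreover, $\sqrt\theta\|\bar\bh/\mu-\one\|=O(\|\bar\bx\|)$. Thus $\nu^*(\bar\bh/\mu-\one)=o(1)$.

In the variable $\bw=A^T\bff$, problem \eqref{lp} maximizes $\langle\bw,\bp\rangle$ subject to $\langle\bw,\bar\bh\rangle=1$ and $\langle\bw,\bh_t\rangle\ge0$. Let $\bw=w_a\be_a+\bw'$ be feasible. Lemma \ref{lem:cone} gives $\langle\bw',\bar\bh\rangle\ge\mu(1/10-o(1))\nu(\bw')$, and so
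\[
\langle\bw,\bp\rangle=\frac{p_a}{\bar h_a}\big(1-\langle\bw',\bar\bh\rangle\big)+\langle\bw',\bp-\be_a\rangle
\le\frac{p_a}{\bar h_a}-\Big(\frac1{10}-o(1)\Big)\nu(\bw').
\]
The unique maximizer is therefore $\bw=\be_a/\bar h_a$. The recorded vector is a positive multiple of the $a$-th row of $H$ in the column case, and of the $a$-th column of $W$ in the row case. By Proposition \ref{pro:unique}, Step 5 keeps exactly these $r$ vectors, and any different exact factorization from the other run has more nonzero entries.
\end{proof}

\section{A computational lower bound}\label{sec4}
In this section, we show that low-degree polynomials fail when $\eta$ is small. Let $X\in\R^{r\times(m+n)}$ be obtained from $[\oW^T,\oH]$ by standardizing each entry as in \eqref{moments}. Its $a$-th row describes the $a$-th component. Since the components have no labels, we first consider quantities that are symmetric in them. For a set $\ci\subset[m+n]$ of six words or documents, let
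\[
\tau_\ci=\sum_{a=1}^r\prod_{t\in\ci}X_{at}.
\]
The $r$ summands are orthonormal. Thus knowledge of a single component $a$ gives an estimator $F=\prod_{t\in\ci}X_{at}$ with $\E\tau_\ci F=\E F^2=1$. We shall prove that polynomials in $M$ achieve only a vanishing fraction of this correlation.

Let $\cg=\{Q\in SO(r)\;|\;Q\one=\one\}$, and let $\E_Q$ denote the average over its Haar measure. For $Q\in\cg$, replacing $X$ by $QX$ replaces $(\oW,\oH)$ by $(\oW Q^T,Q\oH)$ and leaves $M$ unchanged. Hence a polynomial of degree $d$ in $M$ is a polynomial $F(X)$ of degree at most $2d$ that is {\em invariant}, in the sense that $F(QX)=F(X)$ identically for all $Q\in\cg$.

\subsection{Integration by parts for invariant polynomials}
Let $\ell_t(s)=\log\E e^{sX_{1t}}=s^2/2+\sum_{k\ge3}\ell_{t,k}s^k$. For $Y\in\R^{r\times(m+n)}$ near zero, define
\[
U(Y)=\sum_{a,t}\sum_{k\ge3}\ell_{t,k}Y_{at}^k,\qquad
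\chi(Y)=\sum_{a}\prod_{t\in\ci}\ell_t'(Y_{at}),\qquad
g(Y)=\frac{\E_Q\big[\chi(Q^TY)e^{U(Q^TY)}\big]}{\E_Q\big[e^{U(Q^TY)}\big]}.
\]
We write $g(Y)=\sum_\alpha g_\alpha Y^\alpha$ in multi-index notation.

\begin{lemma}\label{lem:ibp}
Every invariant polynomial $F$ satisfies $\E[\tau_\ci F(X)]=\sum_\alpha g_\alpha\,\E[\partial^\alpha F(X)]$.
\end{lemma}

\begin{proof}
For a power series $\phi=\sum_\alpha\phi_\alpha Y^\alpha$, put $[\phi,F]=\sum_\alpha\phi_\alpha\partial^\alpha F(0)$. This pairing is unchanged when the same orthogonal substitution is made in $\phi$ and $F$. As $F$ is invariant, we have $[\phi,F]=[\overline\phi,F]$, where $\overline\phi(Y)=\E_Q\phi(Q^TY)$.

Let $\psi(Y)=\E e^{\langle Y,X\rangle}=\exp(\|Y\|_F^2/2+U(Y))$. By independence, $\E[\tau_\ci e^{\langle Y,X\rangle}]=\chi(Y)\psi(Y)$. Taylor's formula gives $\E[\tau_\ci F]=[\chi\psi,F]$ and $\E[\partial^\alpha F]=[Y^\alpha\psi,F]$. The functions $\|Y\|_F^2$ and $g$ are invariant, and hence $\overline{\chi\psi}=g\overline\psi=\overline{g\psi}$. Therefore $\E[\tau_\ci F]=[g\psi,F]$, which is the claim.
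\end{proof}

The next lemma controls the expected derivatives. It uses the continuous part of $\cs(\theta)$.

\begin{lemma}\label{lem:der}
Let $D\ge1$ and $\omega=1/(8D^3)$. Every polynomial $F$ of degree at most $D$ satisfies
\[
\sum_\alpha\frac{\omega^{2|\alpha|}}{\alpha!}\big(\E\,\partial^\alpha F(X)\big)^2\le\E F(X)^2 .
\]
\end{lemma}

\begin{proof}
Consider first one variable $x=(h-\mu)/\sigma$ and a polynomial $f$ of degree at most $D$. Put $\phi(h)=f(x)-\E f(x)$ and $v=\E\phi(h)^2$. Then $v\ge\theta\int_0^1\phi^2$. Expansion in Legendre polynomials gives $\max_{[0,1]}|\phi|\le(D+1)\sqrt{v/\theta}$. Markov's polynomial inequality states that $\max_{[0,1]}|\phi'|\le2D^2\max_{[0,1]}|\phi|$. Since $\sigma^k\le\sqrt\theta$ for $k\ge1$, we obtain
\[
|\E f^{(k)}(x)|\le\sigma^k(2D^2)^k(D+1)\sqrt{v/\theta}\le(4D^3)^k\sqrt v .
\]
Consequently,
\[
\sum_{k=0}^D\frac{\omega^{2k}}{k!}\big(\E f^{(k)}(x)\big)^2\le(\E f(x))^2+v\sum_{k\ge1}4^{-k}\le\E f(x)^2 .
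\]
So $f\mapsto(\omega^k\E f^{(k)}(x)/\sqrt{k!})_{k=0}^D$ is a contraction from the polynomials of degree at most $D$, with the $L^2$ norm, to $\R^{D+1}$. A tensor product of contractions between Hilbert spaces is a contraction. Taking the product over the independent entries of $X$ proves the lemma.
\end{proof}

\subsection{Cumulants of a random rotation}
For a tensor $A\in(\R^r)^{\otimes k}$, write $Q\cdot A=Q^{\otimes k}A$. Let $\cum(A_1,\ldots,A_p)$ be the tensor formed by the joint cumulants, under $\E_Q$, of one entry from each of $Q\cdot A_1,\ldots,Q\cdot A_p$. For $p=1$ it is the mean. For scalar functions $f$ and $u$ of $Q$, we recall the expansion
\BE\label{tilt}
\frac{\E_Q[fe^u]}{\E_Q[e^u]}=\sum_{j\ge0}\frac1{j!}\cum_Q(f,\underbrace{u,\ldots,u}_{j}).
\EE
Each $J_k$ is a sum of $r$ terms. The point of the following estimate is that the $p$ sums together cost only one factor $r$.

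\begin{lemma}\label{lem:cum}
Let $k_1,\ldots,k_p\ge1$ have sum $K\le r/200$. Then
\[
\|\cum(J_{k_1},\ldots,J_{k_p})\|_F\le(528K^2)^K\,r^{1-K/4}.
\]
\end{lemma}

\begin{proof}
First, we derive a recursion. It is a cumulant form of the orthogonality relations of Weingarten calculus; see \cite{CM17}, and see \cite{C03} for cumulants of fixed order on the unitary group. We ignore the order of the modes, which does not affect norms. For a matrix $E$, let $E^{(i)}$ be its action on mode $i$, and let $E_*=\sum_iE^{(i)}$.

Let $E$ be skew-symmetric with $E\one=0$. Let $u(Q)=\sum_{l=2}^ps_l\langle Y_l,Q\cdot A_l\rangle$ with arbitrary tensors $Y_l$. The mean of $(Q\cdot A)e^{u(Q)}$ is unchanged when $Q$ is replaced by $Qe^{sE}$. We differentiate at $s=0$, divide by $\E_Qe^u$, and extract the coefficient of $s_2\cdots s_p$ by \eqref{tilt}. This gives
\BE\label{sd0}
\cum(E_*A,A_2,\ldots,A_p)+\sum_{l=2}^p\cum\big(A\otimes E_*A_l,\ (A_q)_{q\ne1,l}\big)=0.
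\EE
Let $\bff_1,\ldots,\bff_{r-1}$ be an orthonormal basis of $\one^\perp$, and let $E$ range over the matrices $\bff_q\bff_{q'}^T-\bff_{q'}\bff_q^T$ with $q<q'$. Put $R=\one\one^T/r$ and $P_\perp=I-R$. A direct calculation gives
\[
\sum_EE^2=-(r-2)P_\perp,\qquad\sum_EE\otimes E=\Omega:=(P_\perp\otimes P_\perp)({\sf C}-{\sf S})(P_\perp\otimes P_\perp).
\]
Here ${\sf S}$ exchanges two modes, while ${\sf C}$ takes the trace over them and puts the identity matrix in their place. Fix a mode $i$ of $A_1$, take $A=E^{(i)}A_1$ in \eqref{sd0}, and sum over $E$. We obtain
\begin{eqnarray}\label{sd}
\cum(A_1,\ldots,A_p)&=&\cum(R^{(i)}A_1,A_2,\ldots,A_p)+\frac1{r-2}\sum_{j\ne i}\cum(\Omega^{(ij)}A_1,A_2,\ldots,A_p)\nonumber\\
&&+\frac1{r-2}\sum_{l=2}^p\sum_j\cum\big(\Omega^{(ij)}(A_1\otimes A_l),\ (A_q)_{q\ne1,l}\big),
\end{eqnarray}
where $j$ runs over the modes of $A_1$ in the first sum and over those of $A_l$ in the second.

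Next, we describe a family of tensors that is closed under \eqref{sd}. For a partition $\pi$ of the modes, let $\widehat J_\pi$ be the tensor product of the tensors $J_k/r$ over its blocks, where $k$ is the size of the block. It is the probability mass function of an index tuple in which each block receives an independent uniform label from $[r]$. Call a mode {\em active} if its block has at least three elements. The operators above act as follows.
\begin{itemize}
\item ${\sf S}$ relabels two modes and preserves the number of active modes.
\item $R^{(i)}$ turns $i$ into a singleton. The number of active modes does not increase, and it decreases if $i$ was active.
\item If $i$ and $j$ lie in different blocks, of sizes $k$ and $k'$, then ${\sf C}^{(ij)}\widehat J_\pi=\widehat J_{\pi'}$. In $\pi'$, these blocks are replaced by $\{i,j\}$ and a block of the other $k+k'-2$ modes, if there are any. Indeed, the two labels agree with probability $1/r$, and $I=r(J_2/r)$. The number of active modes does not increase.
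\item If $i$ and $j$ are active and lie in the same block, then ${\sf C}^{(ij)}\widehat J_\pi=r\widehat J_{\pi'}$, where $\{i,j\}$ is split off from the block. The number of active modes decreases by at least two.
\end{itemize}
Let $i$ be active. Expanding $P_\perp=I-R$ writes $\Omega^{(ij)}$ as a signed sum of $32$ products. The last case occurs in at most four of them, because ${\sf C}$ must then act before any factor $R$.

Finally, we solve the recursion. Let $\lambda=8K$. Let $\beta_p$ be the maximum of $\lambda^{-w}\|\cum(\widehat J_{\pi_1},\ldots,\widehat J_{\pi_p})\|_F$ over all $p$-tuples of partitions with $K$ modes in total, where $w$ is the total number of active modes. Put $\beta_0=0$, and consider a maximizing tuple.

If $\pi_1$ has no active mode, then $\widehat J_{\pi_1}$ is a product of copies of $\one/r$ and $I/r$, and so it is fixed by $\cg$. For $p\ge2$, the cumulant vanishes. For $p=1$, its norm is at most $r^{-K/4}$, since there are at least $K/2$ factors of norm $r^{-1/2}$. If $\pi_1$ has an active mode $i$, then \eqref{sd} gives
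\[
\beta_p\le\Big(\frac1\lambda+\frac{4Kr}{(r-2)\lambda^2}+\frac{32K}{r-2}\Big)\beta_p+\frac{32K}{r-2}\beta_{p-1}
\le\frac12\beta_p+\frac{33K}r\beta_{p-1}.
\]
Hence $\beta_1\le r^{-K/4}$, and $\beta_p\le(66K/r)\beta_{p-1}$ for $p\ge2$. By multilinearity,
\[
\|\cum(J_{k_1},\ldots,J_{k_p})\|_F\le r^p\lambda^K\beta_p\le(8K)^K(66K)^{p-1}r^{1-K/4},
\]
and the lemma follows from $p\le K$.
\end{proof}

\subsection{Failure of low-degree polynomials}
We now combine the three lemmas.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds under \eqref{range}. For every set $\ci\subset[m+n]$ of six indices and every polynomial $F$ of degree at most $c\eta^{-1/72}$ in the entries of $M$,
\[
|\E[\tau_\ci F]|\le r^{-1/4}\,(\E F^2)^{1/2}.
\]
\end{theorem}

\begin{proof}
Since $\E\tau_\ci=0$, we may assume that $F$ is not constant. We regard it as an invariant polynomial in $X$ of degree at most $D$, where $1\le D\le2c\eta^{-1/72}$. For small $c$, this forces $\zeta:=(5\eta)^{1/6}\le1$. Since $\eta\ge r^{-1/2}$, we also have $D\le r/200$.

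We first bound the coefficients of $U$ and $\chi$. Let $(N,b)$ be the number of columns and the bound in \eqref{moments} for either block of $X$. By \eqref{eta} and $N\ge r$,
\BE\label{zeta}
br^{-1/4}\le\sqrt N\,b\,r^{-3/4}\le\zeta^3 .
\EE
For complex $|s|\le1/b$, we have $|\E e^{sX_{1t}}-1|\le(e-2)/b^2$, and hence $|\ell_t(s)|\le2/b^2$. Cauchy's estimate gives $|\ell_{t,k}|\le2b^{k-2}$.

Regard $Y^{\otimes k}$ as an element of $(\R^r)^{\otimes k}\otimes(\R^{m+n})^{\otimes k}$. The part of $U$ of degree $k\ge3$ is $\langle J_k\otimes G_k,Y^{\otimes k}\rangle$ with $G_k=\sum_t\ell_{t,k}\be_t^{\otimes k}$. Each block of $X$ contributes at most $2\sqrt Nb^{k-2}$ to $\|G_k\|_F$. By \eqref{zeta},
\BE\label{Gk}
r^{-k/4}\|G_k\|_F\le4\zeta^{3(k-2)}\le(2\zeta)^k .
\EE
The series $\chi$ starts in degree six. Its part of degree $k$ is $\langle J_k\otimes G'_k,Y^{\otimes k}\rangle$, where $G'_k$ has one entry for each monomial of degree $k$ in $\prod_{t\in\ci}\ell'_t(s_t)$. There are at most $2^k$ such monomials. The coefficient of $s^j$ in $\ell_t'(s)$ is at most $(6b)^{j-1}$ in absolute value. Using \eqref{zeta} again,
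\BE\label{Gk2}
r^{-k/4}\|G'_k\|_F\le12^k\,r^{-3/2}\zeta^{k-6}.
\EE

By \eqref{tilt}, the part of $g$ of degree $K$ is $\langle A_K,Y^{\otimes K}\rangle$ with
\[
A_K=\sum_{j\ge0}\frac1{j!}\sum_{\substack{k_0+\cdots+k_j=K\\k_0\ge6,\ k_1,\ldots,k_j\ge3}}\cum(J_{k_0},\ldots,J_{k_j})\otimes G'_{k_0}\otimes G_{k_1}\otimes\cdots\otimes G_{k_j}.
\]
There are at most $2^K$ terms. For $K\le D$, Lemma \ref{lem:cum}, \eqref{Gk} and \eqref{Gk2} give
\[
\|A_K\|_F\le(24\cdot528K^2)^K\,r^{-1/2}\zeta^{K-6}.
\]
Symmetrization does not increase the Frobenius norm, and so $\sum_{|\alpha|=K}\alpha!\,g_\alpha^2\le K!\,\|A_K\|_F^2$. Lemmas \ref{lem:ibp} and \ref{lem:der} and the Cauchy--Schwarz inequality now yield
\[
|\E[\tau_\ci F]|\le(\E F^2)^{1/2}\sum_{K=6}^D\omega^{-K}\sqrt{K!}\,\|A_K\|_F
\le(\E F^2)^{1/2}\,r^{-1/2}\sum_{K=6}^D\Lambda^K\zeta^{K-6},
\]
where $\Lambda=CD^6$. For small $c$, we have $\Lambda\le\eta^{-1/12}/4$, and therefore $\Lambda\zeta\le1/2$. The last sum is then at most $2\Lambda^6\le\eta^{-1/2}\le r^{1/4}$.
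\end{proof}

The following theorem transfers the bound to the components themselves. The estimator may aim at any component, and its choice may depend on the data.

\begin{theorem}\label{thm:vector}
Assume \eqref{range}. Let $\widehat\bw_a=m^{-1/2}(X_{a1},\ldots,X_{am})^T$ be the centered and rescaled $a$-th column of $\oW$, so that $\E\|\widehat\bw_a\|^2=1$. Let $F(M)\in\R^m$ be a polynomial map of degree at most $c\eta^{-1/72}/6$ with $\E\|F\|^{12}\le1$. Then
\[
\E\max_{a\in[r]}\,\langle F,\widehat\bw_a\rangle^6\le Cr^{-1/4}.
\]
The same holds for the rows of $\oH$, with $n$ in place of $m$.
\end{theorem}

\begin{proof}
For $\bz\in\R^m$, let $e(\bz)$ be the sum of $z_{t_1}\cdots z_{t_6}$ over all ordered tuples of distinct indices, and let $s=\sum_tz_t$. We express $e(\bz)$ by power sums and use $|\sum_tz_t^j|\le\|\bz\|^j$ for $j\ge2$. With Young's inequality, this gives
\[
e(\bz)\ge s^6-C\sum_{j=2}^6|s|^{6-j}\|\bz\|^j\ge\frac12s^6-C\|\bz\|^6 .
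\]
Let $\bz_a$ have entries $F_tX_{at}/\sqrt m$. Then $s=\langle F,\widehat\bw_a\rangle$ and $\|\bz_a\|^2\le5\|F\|^2/(\theta_1m)\le5\|F\|^2/\sqrt r$. Hence
\[
\E\sum_a\langle F,\widehat\bw_a\rangle^6\le\frac2{m^3}\sum_{t_1,\ldots,t_6\ {\rm distinct}}\E\big[\tau_{\{t_1,\ldots,t_6\}}F_{t_1}\cdots F_{t_6}\big]+Cr^{-1/2}.
\]
Theorem \ref{thm:lower} applies to each product $F_{t_1}\cdots F_{t_6}$. By the Cauchy--Schwarz inequality over the at most $m^6$ tuples, the first term on the right is at most $2r^{-1/4}(\E\|F\|^{12})^{1/2}$. The proof for $\oH$ is the same.
\end{proof}

\begin{remark}
Only the invariance and the degree of $F$ were used. Theorem {\rm\ref{thm:lower}} therefore remains true if $F$ also depends on the Gram matrices $\oW\,\oW^T$ and $\oH^T\oH$. By Jensen's inequality, it allows independent random seeds and additive noise. It also applies to dictionary learning from $A\oH$, where $A$ is an independent standard Gaussian or Haar orthogonal matrix and $\eta=n/(s_2\sqrt r)$. Indeed, averaging $F(A\oH)$ over $A$ gives an invariant polynomial in the second block of $X$ alone.
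\end{remark}

\begin{remark}
Nonnegativity changes the threshold. Suppose that the nonzero entries are uniform on $[-1,1]$, and put $\eta'=\max\{m/(\theta_1r)^2,\,n/(\theta_2r)^2\}$. Then $G_3=0$, $\sqrt Nb^2/r\le(9\eta')^{1/2}$ and $br^{-1/4}\le(9\eta')^{1/4}$. Thus \eqref{Gk} and \eqref{Gk2} hold with $\zeta=(9\eta')^{1/8}$. Since $\eta'\ge1/r$, the same proof gives Theorem {\rm\ref{thm:lower}} for degrees up to $c(\eta')^{-1/144}$. At constant density and $m=n=r^\alpha$ with $3/2<\alpha<2$, signed factors are therefore hard for low-degree polynomials, whereas nonnegative factors are recovered by Algorithm {\rm\ref{alg1}}.
\end{remark}

\section{Concluding remarks}\label{sec5}
We have located, up to logarithmic factors and within the low-degree framework, the sparsity levels at which the random SSMF becomes tractable. It is enough that $s_1$ lies below $m^2/r^{3/2}$ or that $s_2$ lies below $n/\sqrt r$. Above both values, the factorization is still unique, but the sparsity of the two factors cannot be combined by a low-degree method. This is evidence that the high success rates observed at fixed aspect ratios and fixed density do not persist as the rank grows.

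Several questions remain. We have not tried to optimize the exponents $C_0$ and $1/72$ or the running time of Algorithm \ref{alg1}. Our model has independent entries, and supports of exactly fixed size would need a further argument. Finally, the column-wise algorithm of \cite{XBC} is not a low-degree polynomial map, so Theorem \ref{thm:lower} does not formally apply to it. It would be interesting to know whether it reaches the threshold from a random starting point.

\end{document}
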